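\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fl}{\mathfrak{l}}

\title{On the singularity probability of random Bernoulli group matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the group matrix of a finite group $G$ with independent Bernoulli variables of fixed parameter. Its singularity probability is determined asymptotically, whenever it tends to zero, for abelian groups and for groups with a proper subgroup of bounded index. If the least index of a proper subgroup tends to infinity, the probability is shown to decay faster than every power of $|G|$. This extends a theorem of Miller on cyclic groups.
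\end{abstract}

\section{Introduction}

Every finite group $G$ of order $n>1$ defines a class of structured matrices, the $G$-matrices $(\xi_{gh^{-1}})_{g,h\in G}$. They represent convolution on $G$, they are circulant when $G$ is cyclic, and with entries in $\{0,1\}$ they are the adjacency matrices of Cayley digraphs. Limiting spectral distributions of random $G$-matrices were obtained by Meckes \cite{meckes2} for abelian groups and by Adamczak \cite{adamczak} for general groups. These results do not tell how often an eigenvalue is exactly zero, which is the question studied here.

For sign matrices with independent entries the answer is known. Koml\'os \cite{komlos} showed that the singularity probability tends to zero, Kahn, Koml\'os and Szemer\'edi \cite{kks} that it is exponentially small, and Tikhomirov \cite{tikhomirov} found the exponential rate. Sharp asymptotics were recently given by Hu, Song and Wu \cite{hsw}. In a $G$-matrix, by contrast, one row determines all the others.

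Fix $q\in(0,1)$, and let the $\xi_g$ be independent, equal to $1$ with probability $q$ and to $0$ otherwise. Write $P_q(G)$ for the probability that the $G$-matrix is singular, and put $\phi_q(k,m)=\binom{m}{k}q^k(1-q)^{m-k}$. Following bounds of Meckes \cite{meckes1} for circulant sign matrices, Miller \cite[Theorem 1]{miller} proved that
\begin{align}
\label{eq:miller}
P_q(C_n)\sim\sum_{k=0}^{n/p}\phi_q(k,n/p)^p,
\end{align}
where $p$ is the smallest prime divisor of $n$. We know of no earlier asymptotic formula for non-cyclic groups.

For a general group, the divisors of $n$ are replaced by the set $\cV$ of non-trivial irreducible representations $(V,\rho_V)$ of $G$ over $\Q$, up to isomorphism. For $V\in\cV$ with image $H=\rho_V(G)$, let
\begin{align*}
P_q(V)=\Pb\Big[\det\sum_{g\in G}\xi_g\rho_V(g)=0\Big]=\sum_{s}\prod_{h\in H}\phi_q(s_h,n/|H|),
\end{align*}
where $s$ runs over the vectors in $\{0,\dots,n/|H|\}^H$ with $\det\sum_h s_hh=0$. If $H\cong C_m$, then $\dim V=\varphi(m)$ and $P_q(V)$ is the quantity denoted $P_q(m,n)$ in \cite{miller}. In particular, the sum in (\ref{eq:miller}) is $P_q(p,n)$. Define
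\begin{align*}
D(G)=\min_{V\in\cV}\dim V,\qquad \Sigma_q(G)=\sum_{\substack{V\in\cV\\ \dim V\leq D(G)+2}}P_q(V).
\end{align*}
The quantity $D(G)$ stays bounded exactly when $G$ has a proper subgroup of bounded index (see Section \ref{sec:prelim}). Our main results are the following.

\begin{thm}
\label{thm:main}
Let $q\in(0,1)$ and $B\geq1$ be fixed. Let $G$ run through finite groups of order $n\to\infty$, each of which is abelian or satisfies $D(G)\leq B$. Then $P_q(G)=\Theta(\min\{1,\Sigma_q(G)\})$, and if $\Sigma_q(G)\to0$, then
\begin{align*}
P_q(G)\sim\Sigma_q(G).
\end{align*}
\end{thm}

\begin{thm}
\label{thm:large}
For every $q\in(0,1)$ there is a constant $D_1$ such that every finite group $G$ of order $n$ with $D(G)\geq D_1$ satisfies
\begin{align*}
P_q(G)\leq n^{-D(G)^{1/3000}}.
\end{align*}
\end{thm}

Together they show that $P_q(G)\sim\Sigma_q(G)$ along \emph{every} sequence of finite groups for which $P_q(G)$ tends to zero at most polynomially fast. For the symmetric groups, $P_q(S_m)\sim P_q(2,m!)\sim(2\pi q(1-q)\,m!)^{-1/2}$, while for non-abelian simple groups the decay is faster than every power of $n$. When $\Sigma_q(G)$ does not tend to zero we obtain only the order of magnitude. For non-abelian groups with $D(G)\to\infty$ we obtain only the upper bound, whose exponent has not been optimized.

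In bounded dimension, $P_q(V)$ has order $n^{-\dim V/2}$ or $n^{-\dim V/2}\log n$ (Proposition \ref{prop:bounded}). This leads to a criterion valid for all finite groups. Let $N_m$ be the number of normal subgroups of $G$ with quotient $C_m$, and let $N'$ be the number with a dihedral quotient of order $6$, $8$ or $12$.

\begin{cor}
\label{cor:criterion}
Let $q\in(0,1)$ be fixed and let $G$ run through finite groups with $n\to\infty$. Then $P_q(G)\to0$ if and only if
\begin{align*}
N_2=o(\sqrt n),\qquad N_3+N_4+N_6=o(n),\qquad N'=o(n/\log n).
\end{align*}
\end{cor}

\begin{cor}
\label{cor:abelian}
Suppose in addition that the groups are abelian and that these conditions hold, as they do if $G$ is cyclic or $\gcd(n,6)=1$. Let $p$ be the smallest prime divisor of $n$. Then, omitting terms with $N_m=0$,
\begin{align*}
P_q(G)\sim\begin{cases}N_pP_q(p,n)+N_{p+2}P_q(p+2,n),&n\text{ odd},\\ \sum_{m\in\{2,3,4,6\}}N_mP_q(m,n),&n\text{ even}.\end{cases}
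\end{align*}
For cyclic groups this reduces to \textup{(\ref{eq:miller})}.
\end{cor}

For $G=C_5\times C_7^b$ both terms have order $n^{-2}$. Thus the smallest prime no longer decides the answer, and the cutoff $D(G)+2$ cannot be lowered. Signed matrices are treated in Corollary \ref{cor:signed}.

The main difficulty is that $\det\rho_V(\sum\xi_gg)$ may be a polynomial of degree about $\sqrt n$, with no independent rows to expose. We count kernel vectors modulo a prime power and compare with a sparser random element. Counting kernel vectors modulo a prime was used for regular digraphs by Huang \cite{huang}, and a digit-by-digit count for regular graphs appears in \cite{regular}. The comparison through Fourier level sets goes back to Hal\'asz \cite{halasz} and to \cite{kks}. The new ingredient is Lemma \ref{lem:growth}, which uses the group action to show that these level sets grow as high-dimensional sets do. Its last step adapts a triangulation argument of Matolcsi and Ruzsa \cite{mr}.

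Section \ref{sec:prelim} collects facts on representations and a Fourier estimate. Section \ref{sec:large} bounds $P_q(V)$ in large dimension, and Section \ref{sec:small} estimates the dominant terms. The results above are deduced in Section \ref{sec:main}.

\section{Preliminaries}
\label{sec:prelim}

Implied constants, the positive constants $c,C$, and the meaning of ``large $n$'' may depend on $q$, and on $B$ where it occurs. We write $x=\Omega(y)$ for $y=O(x)$.

Let $f=\sum_g\xi_gg\in\Z G$ and $\cP_V=\{\det\rho_V(f)=0\}$. The $G$-matrix is the matrix of multiplication by $f$ on $\Q G$. Since $f$ vanishes on the trivial representation only when $f=0$,
\begin{align*}
P_q(G)=\Pb[\cup_{V\in\cV}\cP_V],\qquad |\cV|\leq n.
\end{align*}
Also $\sum_g\rho_V(g)=0$ for $V\in\cV$, so $\E\rho_V(f)=0$. We use three standard facts.

\begin{enumerate}
\item[(R1)] Let $\chi$ be a complex irreducible constituent of $V$, of degree $d$ and with $\kappa$ Galois conjugates. Then $V\otimes\mathbb C$ is the sum of these conjugates, each with the same multiplicity, which divides $d$ \cite[Ch.~12]{serre}. Hence $\dim V\leq d^2\kappa\leq n$, and on $\cP_V$ the element $f$ is singular in all $\kappa$ conjugates.
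\item[(R2)] If $\ell\nmid n$ is prime, then $\Z_\ell G$ is a product of full matrix rings over the rings of integers of unramified extensions of $\Q_\ell$, one for each Galois orbit over $\Q_\ell$ of irreducible characters \cite[\S41]{reiner}. The conjugates of $\chi$ contribute $\kappa/u$ factors $M_d(\cO)$, where $\cO$ is the ring of integers of $\Q_\ell(\chi)$ and $u=[\Q_\ell(\chi):\Q_\ell]$.
\item[(R3)] A finite subgroup of $GL_m(\Q)$ embeds in $GL_m(\F_3)$ (Minkowski).
\end{enumerate}
By (R3), $G$ has a proper subgroup of index at most $3^{D(G)^2}$. Conversely, a subgroup of index $m>1$ gives $D(G)<m$, through the permutation representation on its cosets.

For $t>0$, let $f_t\in\Z G$ have independent coefficients, each the difference of two independent Poisson variables of mean $t/4$. Such a coefficient $\eta$ satisfies $\E e^{2\pi iy\eta}=e^{-t\sin^2\pi y}$, whereas $|\E e^{2\pi iy\xi_g}|\leq e^{-t_0\sin^2\pi y}$ with $t_0=2q(1-q)$. Let $A$ be a finitely generated $\Z G$-module, and give $\widehat A=\operatorname{Hom}(A,\R/\Z)$ its Haar probability measure. For $v\in A$, Fourier inversion yields
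\begin{align}
\label{eq:fourier}
\Pb[fv=0]\leq\Pb[f_{t_0}v=0],\qquad \Pb[f_tv=0]=\int_{\widehat A}e^{-tE_v(w)}\,dw,
\end{align}
where $E_v(w)=\sum_{g\in G}\sin^2(\pi w(gv))$.

\begin{lem}
\label{lem:holder}
Let $v\in A$ and $R\geq1$.
\begin{enumerate}
\item If $A$ is torsion-free and $\Z Gv$ has rank at least $R$, then $\Pb[fv=0]\leq\theta(n/R)^R$, where $\theta(x)=\int_0^1e^{-t_0x\sin^2\pi y}\,dy$.
\item If $\ell A=0$ for a prime $\ell$ and $\F_\ell Gv$ has dimension $R$, then
$\Pb[f_tv=0]\leq\ell^{-R}\exp\big(R\ell e^{-4tn/(R\ell^2)}\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $X\subseteq G$ of size $R$ such that the vectors $gv$, $g\in X$, are linearly independent. For each $h\in G$, the values $w(gv)$, $g\in hX$, are then independent. Their law $\nu$ is uniform on $\R/\Z$ in part 1 and on $\ell^{-1}\Z/\Z$ in part 2. Each element of $G$ lies in $R$ of the $n$ translates $hX$, so H\"older's inequality gives
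\begin{align*}
\int e^{-tE_v(w)}dw=\int\prod_{h\in G}\prod_{g\in hX}e^{-\frac tR\sin^2\pi w(gv)}dw\leq\left(\int e^{-\frac{tn}R\sin^2\pi y}\,d\nu(y)\right)^R.
\end{align*}
Part 1 follows from (\ref{eq:fourier}). In part 2, the last integral is at most $\ell^{-1}(1+\ell e^{-4tn/(R\ell^2)})$, since $\sin(\pi/\ell)\geq2/\ell$.
\end{proof}

\section{Bounds on $P_q(V)$ in large dimension}
\label{sec:large}

\begin{prop}
\label{prop:large}
There is a constant $D_0$, depending only on $q$, such that $P_q(V)\leq n^{-(\dim V)^{1/2000}}$ for every finite group $G$ and every $V\in\cV$ with $\dim V\geq D_0$.
\end{prop}

Since $\dim V\leq n$, we may assume throughout this section that $n$ is large. Let $d,\kappa,u$ be as in (R1) and (R2). When $d\kappa$ is close to $n$, singularity forces many eigenvalues to vanish at once, and concentration of measure applies.

\begin{lem}
\label{lem:concentration}
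If $d\kappa>n^{29/30}$, then $P_q(V)\leq C\exp(-cn^{4/5})$.
\end{lem}
\begin{proof}
From $d^2\kappa\leq n$ we get $d<n^{1/30}$ and $\kappa>n^{28/30}$. Let $\rho_1,\dots,\rho_\kappa$ be unitary representations affording the conjugates of $\chi$, and let $\sigma$ denote the least singular value. We claim that for each $\rho=\rho_i$,
\begin{align}
\label{eq:smin}
\E\sigma(\rho(f))\geq c\sqrt n/d^2.
\end{align}

Let $Y=\sum_g\gamma_g\rho(g)$, with independent real Gaussian $\gamma_g$ of mean $q$ and variance $q(1-q)$. The algebra $\rho(\R G)$ is $*$-isomorphic to a ring of $k\times k$ real, complex or quaternion matrices, with $k\leq d$. By Plancherel's formula, $Y$ is a centered isotropic Gaussian element of it (compare \cite[Section 3]{adamczak}). As $\E Y^*Y=q(1-q)nI$, its entries have variance $q(1-q)n/k$. The distance from one column to the span of the others is distributed as $|Y_{11}|$. Hence, with probability at least $1/2$, all $k$ distances exceed $c\sqrt n/k^{3/2}$. Since $\sigma(Y)$ is at least $k^{-1/2}$ times the smallest distance, $\E\sigma(Y)\geq c\sqrt n/d^2$.

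The function $\sigma$ is $1$-Lipschitz for the Hilbert--Schmidt norm. Put $\tilde\sigma(Z)=\E\sigma(Z+n^{1/3}\Gamma)$, where $\Gamma$ is standard Gaussian in $M_d(\mathbb C)\cong\R^{2d^2}$. Then $|\tilde\sigma-\sigma|\leq2dn^{1/3}$. By Gaussian integration by parts, the third derivative of $\tilde\sigma$ in any unit direction is $O(n^{-2/3})$. Replace the $\xi_g$ by the $\gamma_g$ one at a time, as in Lindeberg's method. The first two moments agree and $\|\rho(g)\|_{HS}=\sqrt d$, so Taylor's formula gives
\begin{align*}
|\E\sigma(\rho(f))-\E\sigma(Y)|=O(d^{3/2}n^{1/3})=o(\sqrt n/d^2).
\end{align*}
This proves (\ref{eq:smin}).

For $x\in\R G$, let $F_a(x)$ be the sum over $i$ of the $a$ largest singular values of $\rho_i(x)$. For $a\leq d$ this is a seminorm, and by Plancherel's formula
\begin{align*}
F_a(x)\leq\sqrt\kappa\Big(\sum_id\|\rho_i(x)\|_{HS}^2\Big)^{1/2}\leq\sqrt{\kappa n}\,\|x\|_2.
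\end{align*}
Talagrand's inequality \cite{talagrand} implies that a convex $\lambda$-Lipschitz function of independent variables in $[0,1]$ deviates from its mean by $y$ or more with probability at most $Ce^{-cy^2/\lambda^2}$. On $\cP_V$ we have $F_d(f)-F_{d-1}(f)=0$, while this difference has mean at least $c\kappa\sqrt n/d^2$ by (\ref{eq:smin}). So one of the two terms deviates from its mean by half this amount, and $P_q(V)\leq Ce^{-c\kappa/d^4}$.
\end{proof}

From now on suppose that $d\kappa\leq n^{29/30}$. At most $300$ primes exceeding $n^{1/300}$ divide $n$, so we can choose a prime $\ell\nmid n$ with $n^{1/300}<\ell\leq2n^{1/300}$. Then $d\kappa\ell^9\leq n$. Put $t_1=t_0\ell^{-4}$. If $t\geq t_1$ and $v$ generates an $\F_\ell G$-module of dimension $R\leq\ell d\kappa$, then Lemma \ref{lem:holder} gives
\begin{align}
\label{eq:mix}
\Pb[f_tv=0]\leq\ell^{-R}\exp\big(ne^{-4t_0\ell^2}\big)\leq2\ell^{-R}.
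\end{align}
Let $L_1,\dots,L_{\kappa/u}$ be the modules $\cO^d$ belonging to the factors in (R2). Their reductions are $\overline L_i=L_i/\ell L_i\cong\F_Q^d$ with $Q=\ell^u$, and $\F_\ell G$ maps onto $\prod_i\operatorname{End}_{\F_Q}(\overline L_i)$. On $\cP_V$, the element $f$ kills a vector of $L_i\setminus\ell L_i$ for each $i$.

\begin{lem}
\label{lem:conjugates}
We have $P_q(V)\leq2(\ell-1)^{-\kappa}$.
\end{lem}
\begin{proof}
Each vector of $\bigoplus_i\overline L_i$ with all components non-zero generates this module, which has dimension $d\kappa$. By (\ref{eq:fourier}) and (\ref{eq:mix}), the expected number of such vectors killed by $f$ is at most $2$. On $\cP_V$ there are at least $(Q-1)^{\kappa/u}\geq(\ell-1)^\kappa$ of them.
\end{proof}

For small $\kappa$ a higher power of $\ell$ is needed. Fix an integer $j\geq1$ with
\begin{align}
\label{eq:j}
4j^3\leq d,\qquad4\kappa j^3\leq\ell,
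\end{align}
and put $M=\ell^j$, $A=L_1/ML_1$, $b=du$ and $r=uj^2$. Thus $A$ is free of rank $b$ over $\Z/M\Z$, the quotient $A/\ell A$ is irreducible, $b\ell^9\leq n$, and $4jr\leq\min\{b,\ell\}$. For $v\in A\setminus\ell A$ and $s\geq0$, let
\begin{align*}
S_v(s)=\{w\in\widehat A:E_v(w)\leq s\}.
\end{align*}
This set contains $0$ and is $G$-invariant. Since $\sqrt{E_v}$ is subadditive, every sum of at most $\ell^2$ of its elements lies in $S_v(\ell^4s)$.

\begin{lem}
\label{lem:growth}
If $|S_v(s)|>e^{t_0s/2}$, then $|S_v(\ell^4s)|\geq\frac12\ell^r|S_v(s)|$.
\end{lem}
\begin{proof}
Write $S=S_v(s)$. Suppose first that $|S|\leq4M^{2r}$. Since $|S|>1$, there is a non-zero $w\in S$. Some multiple $w'$ of $w$ has order $\ell$, so it lies in the dual of $A/\ell A$, which is irreducible of dimension $b$. Choose $h_1,\dots,h_{4jr}\in G$ such that the $h_iw'$ are linearly independent over $\F_\ell$. The sums $\sum_ia_ih_iw$ with $0\leq a_i<\ell$ are distinct, and each involves at most $\ell^2$ elements of $S$. Hence $|S_v(\ell^4s)|\geq\ell^{4jr}\geq4\ell^rM^{2r}\geq\ell^r|S|$.

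Now suppose that $|S|>4M^{2r}$. Form the real $S\times G$ matrix whose entry $x(w,g)\in(-\frac12,\frac12]$ represents $w(gv)$. Call an entry \emph{small} if its absolute value is less than $1/(2\ell^2)$, and \emph{large} otherwise. A large entry contributes at least $\ell^{-4}$ to $E_v(w)$. So in each row the proportion of large entries is at most $\beta=s\ell^4/n$. By $G$-invariance all columns have equally many large entries, so the same bound holds in each column. The hypothesis and $|S|\leq M^b$ give
\begin{align*}
\beta b\leq\frac{2}{t_0\ell^5}\log|S|,\qquad\beta\leq\frac2{t_0\ell^5}\log M.
\end{align*}
As $r\leq\ell$, $\log M\leq\ell\log\ell$ and $\log b\leq300\log\ell$, it follows that
\begin{align}
\label{eq:beta}
r\beta\leq\tfrac14,\qquad M^{r\beta b}(2bM)^{4\beta b}\leq|S|^{1/2}.
\end{align}

We claim that some non-singular $r\times r$ submatrix has only small entries. If not, take a largest non-singular submatrix with small entries, with row set $W$ and column set $T$. It may be empty, and $|T|<r$. Call $g\in G$ \emph{bad} if $x(w,g)$ is large for some $w\in W$. There are at most $r\beta n$ bad elements. Since $v$ generates $A$, there is a set $X\subseteq G$ of size $b$ such that $(gv)_{g\in X}$ is a basis of $A$. Every translate $hX$ has the same property, so by averaging we may assume that $X$ contains at most $r\beta b$ bad elements.

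By (\ref{eq:beta}) and Markov's inequality, at least half of the rows $w$ are small on $T$ and have at most $4\beta b$ large entries in $X$. Let $w$ be such a row. If $g\in X$ is not bad and $x(w,g)$ is small, then bordering the chosen submatrix with row $w$ and column $g$ gives a singular matrix, by maximality. So $x(w,g)$ is determined by the entries of $w$ on $T$. Consequently $w$ is determined by its entries on $T$, its entries at the bad elements of $X$, and the positions and values of its large entries in $X$. Each entry takes at most $M$ values, whence
\begin{align*}
\tfrac12|S|\leq M^r\cdot M^{r\beta b}\cdot(2bM)^{4\beta b}\leq M^r|S|^{1/2}.
\end{align*}
This contradicts $|S|>4M^{2r}$ and proves the claim.

Let $T$ now be the column set of the $r\times r$ submatrix just found, and let $S'\subseteq S$ consist of the rows that are small on $T$. Then $|S'|\geq\frac34|S|$ by (\ref{eq:beta}). Define $\pi:\widehat A\to\R^T$ by taking the representatives of $w(gv)$, $g\in T$, in $(-\frac12,\frac12]$. This map is additive on sums of $\ell^2$ elements of $S'$. The set $\pi(S')$ contains $0$ and spans $\R^T$. So its convex hull is a union of $r$-dimensional simplices with disjoint interiors and with vertices in $\pi(S')$ \cite[Lemma 2.2]{mr}. For each simplex, fix preimages $y_0,\dots,y_r\in S'$ of its vertices, and assign to each $w\in S'$ one simplex containing $\pi(w)$.

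Given $w\in S'$ and $a_1,\dots,a_r\in\{2,4,\dots,2\ell\}$, put $a_0=\ell^2-1-\sum_{i\geq1}a_i$, which is positive because $r\leq\ell/4$. Then
\begin{align*}
z=w+a_0y_0+\dots+a_ry_r\in S_v(\ell^4s).
\end{align*}
If $\pi(w)$ has barycentric coordinates $\lambda_i\in[0,1]$, then $\pi(z)/\ell^2$ has the positive barycentric coordinates $(\lambda_i+a_i)/\ell^2$. Hence $z$ determines the simplex, then the even integers $a_1,\dots,a_r$, and finally $w$. Therefore $|S_v(\ell^4s)|\geq\ell^r|S'|$.
\end{proof}

\begin{lem}
\label{lem:power}
If $j$ satisfies \textup{(\ref{eq:j})}, then $P_q(V)\leq6\ell^{-j}$.
\end{lem}
\begin{proof}
Let $v\in A\setminus\ell A$. By (\ref{eq:fourier}), $\Pb[f_tv=0]=|A|^{-1}\int_0^\infty te^{-ts}|S_v(s)|\,ds$. Lemma \ref{lem:growth} gives $|S_v(s)|\leq e^{t_0s/2}+2\ell^{-r}|S_v(\ell^4s)|$ for every $s$. Integrating,
\begin{align*}
\Pb[fv=0]\leq\frac2{|A|}+2\ell^{-r}\,\Pb[f_{t_1}v=0].
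\end{align*}
On $\cP_V$, the element $f$ kills some $v\in A\setminus\ell A$ together with its $\varphi(M)\geq M/2$ multiples by units. Summing over $v$, we obtain
\begin{align}
\label{eq:kernel}
\tfrac12MP_q(V)\leq2+2\ell^{-r}\,\E|\ker(f_{t_1}|A)|.
\end{align}
The module $A$ has a filtration with $j$ quotients isomorphic to $\overline L_1$. So the kernel of $f_{t_1}$ on $A$ is no larger than its kernel on $(\overline L_1)^j$. At most $\binom jiQ^{di+i(j-i)}$ tuples in $(\overline L_1)^j$ span an $\F_Q$-subspace of dimension $i$. Each of them generates a module with $Q^{di}$ elements, and is killed by $f_{t_1}$ with probability at most $2Q^{-di}$, by (\ref{eq:mix}). Hence
\begin{align*}
\E|\ker(f_{t_1}|A)|\leq2\sum_{i=0}^j\binom jiQ^{i(j-i)}\leq2^{j+1}\ell^{r/4}.
\end{align*}
Since $r\geq j$ and $\ell\geq16$, the right side of (\ref{eq:kernel}) is at most $3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
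If $d\kappa>n^{29/30}$, use Lemma \ref{lem:concentration} and $\dim V\leq n$. Otherwise put $j=\lfloor(\dim V)^{1/1500}\rfloor$, so that $4j^4\leq\ell$. If $\kappa\geq j$, apply Lemma \ref{lem:conjugates}. If $\kappa<j$, then $d^2\geq\dim V/j\geq16j^6$, so (\ref{eq:j}) holds and Lemma \ref{lem:power} applies. In both cases $P_q(V)\leq6(\ell-1)^{-j}\leq n^{-j/400}$, which suffices when $D_0$ is large.
\end{proof}

\section{Estimation of the dominant terms}
\label{sec:small}

In bounded dimension, the problem reduces to counting singular matrices over a division algebra $\Delta$. For $\Delta=\Q$ an asymptotic count is due to Katznelson \cite{katznelson}, and related counts over number fields are given in \cite{gsvv}. We need only the order of magnitude, and follow Katznelson's method of summing over kernels.

\begin{lem}
\label{lem:count}
Let $\Delta$ be a division algebra of finite dimension $e$ over $\Q$, let $k\geq2$, and fix a full lattice in $M_k(\Delta)$ and a norm on $M_k(\Delta)\otimes\R$. The number of non-invertible lattice elements of norm at most $T$ is $\Theta(T^{ek(k-1)}\log T)$ as $T\to\infty$, with constants depending on these data.
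\end{lem}
\begin{proof}
Full lattices are commensurable, so we may use $M_k(\Lambda)$, where $\Lambda$ is an order of $\Delta$. Identify $\Lambda^k$ with $\Z^{ek}$. By Minkowski's theorems \cite{cassels}, the determinant $\delta$ of a lattice of rank $m$ is comparable to the product of its successive minima. The lattice has $\Omega(T^m/\delta)$ points of norm at most $T$, and it has $O(T^m/\delta)$ such points if all its minima are $O(T)$.

For a line $\fl=v\Delta\subseteq\Delta^k$, let $h(\fl)$ be the least norm of a non-zero vector of $\fl\cap\Lambda^k$. Multiplying that vector by a $\Z$-basis of $\Lambda$ shows that all minima of $\fl\cap\Lambda^k$ are $\Theta(h(\fl))$. So this lattice has determinant $\Theta(h(\fl)^e)$, and it has $O((R/h(\fl))^e)$ non-zero points of norm at most $R$. There are $O(R^{ek})$ lines with $h(\fl)\leq R$. By dyadic summation, the lines with $h(\fl)\leq\epsilon R$ contain $O(\epsilon^{e(k-1)}R^{ek})$ of the $\Theta(R^{ek})$ non-zero points of $\Lambda^k$ of norm at most $R$. For a small fixed $\epsilon$ and large $R$, there are therefore $\Omega(R^{ek})$ lines with $\epsilon R<h(\fl)\leq R$. It follows that
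\begin{align}
\label{eq:lines}
\sum_{h(\fl)\leq R}h(\fl)^{-ek}=\Theta(\log R).
\end{align}

A matrix kills $\fl=v\Delta$ exactly when its rows lie in the lattice $\fl^\circ=\{x\in\Lambda^k:\sum_ix_iv_i=0\}$, of rank $e(k-1)$. This is the annihilator of $\fl$ for the fixed non-degenerate form $\operatorname{Tr}_{\Delta/\Q}\sum_ix_iy_i$. A primitive sublattice of $\Z^{ek}$ and its orthogonal lattice have equal determinants, so $\det\fl^\circ=\Theta(h(\fl)^e)$.

Take a non-invertible matrix of norm at most $T$. Its rows, together with suitable standard basis vectors, span a left $\Delta$-subspace of dimension $k-1$. Thus they lie in some $\fl^\circ$ whose minima are all $O(T)$. For such a line, $h(\fl)=O(T^{k-1})$, and $O(T^{ek(k-1)}h(\fl)^{-ek})$ matrices of norm at most $T$ kill $\fl$. The upper bound follows from (\ref{eq:lines}).

Conversely, every line is killed by $\Omega(T^{ek(k-1)}h(\fl)^{-ek})$ matrices of norm at most $T$. The matrices that kill two given distinct lines lie in a subspace of dimension $ek(k-2)$, so there are $O(T^{ek(k-2)})$ of them. The lines with $h(\fl)\leq T^{1/3}$ form $O(T^{2ek/3})$ pairs. Inclusion--exclusion over these lines and (\ref{eq:lines}) give the lower bound.
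\end{proof}

\begin{prop}
\label{prop:bounded}
Fix $B$, let $n$ be large, and let $V,W\in\cV$ be distinct and of dimension at most $B$. Then
\begin{enumerate}
\item $P_q(V)=\Theta(n^{-\dim V/2})$ if $\rho_V(\Q G)$ is a division algebra, and otherwise $P_q(V)=\Theta(n^{-\dim V/2}\log n)$;
\item $\Pb[\cP_V\cap\cP_W]=O(P_q(V)P_q(W))$;
\item $\Pb[\cP_V\cap\{\sum_g\xi_g=n/2\}]=O(n^{-1/2}P_q(V))$.
\end{enumerate}
Parts 1 and 3 concern $V$ alone.
\end{prop}
\begin{proof}
Let $X$ be $\rho_V(f)$, $(\rho_V(f),\rho_W(f))$ or $(\rho_V(f),\sum_g\xi_g)$ in the three parts, respectively. The representations involved factor through a quotient $H$ of $G$ of bounded order, by (R3). There are finitely many possibilities for $H$ and its representations, so we may regard them as fixed. Then $X=\psi(s)$, where $\psi$ is a fixed linear map on $\Q^H$, and the sums $s_h$ of the $\xi_g$ over the fibers of $G\to H$ are independent binomial variables with parameters $m=n/|H|$ and $q$. By Wedderburn's theorem, the image of $\psi$ is the product of the simple algebras involved. Let $a$ be its dimension.

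Stirling's formula gives $\phi_q(k,m)\leq Cm^{-1/2}e^{-c(k-mq)^2/m}$ for all $k$, and $\phi_q(k,m)=\Omega(m^{-1/2})$ for $k=mq+O(\sqrt m)$. The fiber of $\psi$ in $\Z^H$ over a point $x\in\psi(\Z^H)$ is a coset of a fixed lattice of rank $|H|-a$. Its distance from $\E s$ lies between $c|x-\E X|$ and $C(|x-\E X|+1)$. Summing over the fiber, we find for $x\in\psi(\Z^H)$ that
\begin{align*}
\Pb[X=x]&\leq Cn^{-a/2}e^{-c|x-\E X|^2/n},\\
\Pb[X=x]&\geq cn^{-a/2}\quad\text{if }|x-\E X|\leq\sqrt n.
\end{align*}

Write $\rho_V(\Q G)\cong M_k(\Delta)$ and $e=\dim_\Q\Delta$, so that $\dim V=ek$. In part 1 we have $\E X=0$ and $a=ek^2$, and we sum these bounds over the non-invertible $x$. If $k=1$, only $x=0$ occurs. If $k\geq2$, Lemma \ref{lem:count} and dyadic summation show that both sums have order $n^{-ek^2/2}n^{ek(k-1)/2}\log n$. This proves part 1. In parts 2 and 3, the upper bound splits into a product over the two coordinates. The sum belonging to $V$ is $O(P_q(V))$, as just shown, and likewise for $W$. The coordinate $\sum_g\xi_g$ contributes $O(n^{-1/2})$.
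\end{proof}

Next we treat abelian groups whose smallest prime divisor may grow. As in \cite{miller}, all other events are compared with $P_q(p,n)$. Lemma \ref{lem:holder} allows this to be done in one step.

\begin{prop}
\label{prop:abelian}
Let $G$ be abelian of large composite order $n$, with smallest prime divisor $p\geq5$. Then both $P_q(G)$ and $\Sigma_q(G)$ equal $(1+O(p^{-1/2}))N_pP_q(p,n)$.
\end{prop}
\begin{proof}
Put $K=2\pi q(1-q)$ and $m=n/p$, and note that $p\leq\sqrt n$. There are at least $\sqrt{m/p}=\sqrt n/p$ integers $k$ with $|k-mq|\leq\sqrt{m/p}$. For each of them, Stirling's formula gives $\phi_q(k,m)=(Km)^{-1/2}e^{O(1/p)}$. Hence
\begin{align*}
P_q(p,n)\geq c\,\frac{\sqrt n}p\left(\frac p{Kn}\right)^{p/2}.
\end{align*}
By Laplace's method, $\theta(x)=(Kx)^{-1/2}(1+O(1/x))$. For $R=p+i$ with $i\in\{1,3\}$ we have $R^2=O(n)$, and so
\begin{align}
\label{eq:ratio}
\frac{\theta(n/R)^R}{P_q(p,n)}=O\left(\frac p{\sqrt n}\Big(\frac pn\Big)^{i/2}\right).
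\end{align}

Each algebra $\rho_V(\Q G)$ is a field, so $\cP_V=\{fv=0\}$ for any non-zero $v\in V$, and Lemma \ref{lem:holder} applies. The set $\cV$ has at most $n/(p-1)$ members. Of these, $N_p$ have dimension $p-1$, another $N_{p+2}\leq n/p^2$ have dimension $p+1$, and the rest have dimension at least $p+3$. By (\ref{eq:ratio}), the last two classes contribute $O(p^{-1/2})P_q(p,n)$ and $O(p^{3/2}/n)P_q(p,n)$ to $\sum_VP_q(V)$.

For distinct $V,W$ of dimension $p-1$, a vector with two non-zero components generates $V\oplus W$, whose dimension is $2p-2\geq p+3$. By (\ref{eq:ratio}) again, the sum of $\Pb[\cP_V\cap\cP_W]$ over such pairs is $O(p^{3/2}/n)N_pP_q(p,n)$. Since $p^{3/2}/n\leq p^{-1/2}$ and $N_p\geq1$, the Bonferroni inequalities finish the proof.
\end{proof}

\section{Main theorems}
\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By Proposition \ref{prop:large} and the union bound, $P_q(G)\leq n^{1-D(G)^{1/2000}}$ when $D(G)\geq D_0$. This gives the claim for $D_1$ large enough.
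\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $n$ is prime, then $|\cV|=1$ and $P_q(G)=\Sigma_q(G)$. An abelian group has $D(G)=p-1$. After passing to subsequences and enlarging $B$, it therefore suffices to treat two cases: abelian groups of composite order with $p\to\infty$, and groups with $D=D(G)\leq B$. In the first case, Proposition \ref{prop:abelian} gives $P_q(G)\sim\Sigma_q(G)$, which implies both assertions.

In the second case, write $\Sigma=\Sigma_q(G)$. Proposition \ref{prop:bounded} gives $\Sigma=\Omega(n^{-D/2})$. Choose a constant $B'\geq D_0$ with $(B')^{1/2000}\geq B/2+2$. Apply Proposition \ref{prop:large} in dimensions at least $B'$, and Proposition \ref{prop:bounded} in smaller dimensions. Since $|\cV|\leq n$,
\begin{align}
\label{eq:tail}
\sum_{\dim V\geq D+3}P_q(V)=O\big(n\cdot n^{-(D+3)/2}\log n\big)=o(\Sigma).
\end{align}
Hence $P_q(G)\leq(1+o(1))\Sigma$.

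For the lower bound, let $Z$ count the $V\in\cV$ of dimension at most $D+2$ for which $\cP_V$ occurs. Then $\E Z=\Sigma$, and $\E Z^2\leq\Sigma+C\Sigma^2$ by part 2 of Proposition \ref{prop:bounded}. The Cauchy--Schwarz inequality gives
\begin{align*}
P_q(G)\geq\Pb[Z>0]\geq\frac{\Sigma}{1+C\Sigma},
\end{align*}
and both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
As in (\ref{eq:tail}), the representations of dimension at least $3$ contribute $O(n^{-1/2}\log n)$ to $\sum_VP_q(V)$, for every finite group. A representation in $\cV$ of dimension at most $2$ has image $C_2$, $C_3$, $C_4$, $C_6$, or a dihedral group of order $6$, $8$ or $12$. Each of these groups has exactly one faithful irreducible rational representation. By Proposition \ref{prop:bounded}, their total contribution has order
\begin{align*}
\frac{N_2}{\sqrt n}+\frac{N_3+N_4+N_6}n+\frac{N'\log n}n.
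\end{align*}
If this tends to zero, so does $P_q(G)$. If it is bounded below along a subsequence, then $D(G)\leq2$ there, and Theorem \ref{thm:main} bounds $P_q(G)$ below.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:abelian}]
Here $P_q(G)\to0$, so Theorem \ref{thm:main} gives $\Sigma_q(G)\to0$ and $P_q(G)\sim\Sigma_q(G)$. A divisor $m>1$ of $n$ with $\varphi(m)\leq p+1$ belongs to $\{p,p+2\}$ if $n$ is odd, and to $\{2,3,4,6\}$ if $n$ is even. This gives the formula. For cyclic groups $N_m\leq1$, and the term $m=p$ dominates. This follows from Proposition \ref{prop:bounded} when $p$ is bounded and from Proposition \ref{prop:abelian} when $p\to\infty$, and it is trivial for prime $n$.
\end{proof}

Finally, let $P_q^+(G)$ be the singularity probability when the entries $\xi_g$ are replaced by the signs $2\xi_g-1$. We interpret $\phi_q(n/2,n)$ as $0$ for odd $n$.

\begin{cor}
\label{cor:signed}
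Under the hypotheses of Theorem \ref{thm:main}, if $\Sigma_q(G)\to0$, then
\begin{align*}
P_q^+(G)\sim\Sigma_q(G)+\phi_q(n/2,n).
\end{align*}
For arbitrary groups of even order with $D(G)\to\infty$, and in particular for non-abelian simple groups, $P_{1/2}^+(G)\sim\sqrt{2/(\pi n)}$.
\end{cor}
\begin{proof}
The signed element acts on each $V\in\cV$ as $2\rho_V(f)$. So the signed matrix is singular exactly when some $\cP_V$ occurs or $\sum_g\xi_g=n/2$. For odd $n$, the first claim is Theorem \ref{thm:main}. For even $n$, its hypotheses imply $D(G)\leq B$. Part 3 of Proposition \ref{prop:bounded} and (\ref{eq:tail}) then show that the two events overlap with probability $o(\Sigma_q(G))$. The second claim follows from Theorem \ref{thm:large} and Stirling's formula. Non-abelian simple groups have even order by the Feit--Thompson theorem, and they satisfy $n\leq3^{D(G)^2}$ by (R3).
\end{proof}

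\end{document}
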